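# Significant Policy Improvement without a Test Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practitioners who learn a treatment policy from data want statistically significant evidence that it beats the incumbent. Because of the winner's curse, this evidence usually comes from a held-out test set, which forces a tradeoff between improvement and significance. We show that much of this tradeoff, and sometimes all of it, is avoidable, because a policy can be certified by the way it was learned. First, with Gaussian estimates, variance-regularized policy optimization obeys a sharp bound on the harm it can do, which involves neither the dimension nor the complexity of the policy class. Second, under a random-effects benchmark, this bound yields the largest improvement that any valid procedure can certify, up to constants and one logarithmic factor, for every centrally symmetric convex policy class. This improvement can exceed what held-out evaluation certifies by a factor polynomial in the dimension. Third, in experiments with enough strata and Gaussian or binary outcomes, every symmetric test of no treatment effect certifies the naïve pick-the-winner policy at the same level. For exchangeable effects, the Pareto frontier is then a single point. Finally, we prove the harm bound for honest forests with arbitrary covariates and bounded outcomes.

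## 1. Introduction

Machine learning is increasingly used to turn randomized experiments into targeted treatment policies. Before deploying such a policy, a decision-maker typically asks for significant evidence that it improves on the incumbent. The training data appear unsuited to this purpose. Optimization exploits estimation errors, so the estimated value of the learned policy is inflated. This is the *winner's curse*, and the standard remedy is a held-out test set.

Bastani, Bastani, and McLaughlin (2025), henceforth BBM, observed that the policy should then be chosen with the downstream test in mind. Given the true outcome distributions, they characterize the Pareto frontier between improvement and the $z$-score of a held-out inverse propensity weighting (IPW) estimate. The tradeoff along this frontier is strict, and gaining significance requires stochastic policies. Their algorithm, inference-aware policy optimization (IAPO), substitutes estimates into this characterization.

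This work leaves open how much improvement can be certified when the outcomes must be learned and any valid form of inference is allowed. Our key insight is that proving a policy is an improvement can be much easier than estimating its value.

Suppose we pick the empirically best treatment in each of $M$ strata. Mistakes are cheap where effects are small, and unlikely where effects are large. We show that with probability $1-\alpha$, the total loss relative to random assignment is at most $\log(1/\alpha)$ times the standard error of a *single* cell mean, however large $M$ is. In contrast, a test set resolves the value of this policy only to about $\sqrt M$ such standard errors.

We prove that IAPO has a similar property over any convex policy class, with its dual variable $\zeta$ setting the scale of the possible harm. Thus, a small certified gain can pay for the risk of a much more aggressive policy that is never evaluated. We show that this strategy is essentially optimal.

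### 1.1. Related Work

*Policy evaluation.* Several methods evaluate a learned policy on its own training data, using debiasing (Gupta et al. 2024), selective inference (Andrews et al. 2024, Zrnic and Fithian 2024), or simultaneous confidence bands (Chernozhukov et al. 2025). These methods adjust an estimate of the selected policy's value, whereas our harm bound uses no such estimate. Our notion of validity is that of Andrews and Chen (2025), specialized to the sign of the improvement. They show that every certificate can be derived from a confidence set, but leave open which one to use in high dimensions.

*Policy learning.* Regret bounds for empirical welfare maximization (Kitagawa and Tetenov 2018) and variance regularization (Swaminathan and Joachims 2015) also bound harm, but they grow with the complexity of the policy class. Barnhard et al. (2026) control how far the welfare of a stable learner falls below its mean, and Koch et al. (2026) study regret with many weak signals. Spiess et al. (2023), like BBM, optimize for a held-out test. Bastani, Bastani, and Chen (2026) give a partial separation between detecting and finding a policy that beats *constant* treatments. Our results concern a randomized incumbent.

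*Techniques.* The idea that a rejected omnibus test certifies a data-dependent contrast is due to Scheffé (1953). The optimality of picking winners under symmetric priors goes back to Bahadur (1950). We also use the second moment method for testing (Ingster and Suslina 2003), and trace duality with the $K$-convexity inequality (Figiel and Tomczak-Jaegermann 1979, Pisier 1989). Our harm bound resembles the identity of Jarzynski (1997) in form.

### 1.2. Contributions

Our contributions are three-fold. (1) We prove a dimension-free harm bound for IAPO (Theorem 1), and a counterpart for honest forests that needs no normal approximation (Theorem 4). (2) We characterize the improvement that can be certified by any valid procedure (Theorem 2). (3) We identify a setting where significance costs no improvement at all (Theorem 3).

Our analysis yields the following insights:

- **Use of a certified gain:** Held-out evaluation earns roughly the gain that can be certified for a conservative policy. The optimal procedure uses this gain as the value of $\zeta$, which can earn polynomially more.
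- **Deterministic policies:** The need for stochastic policies can be an artifact of held-out evaluation. With many exchangeable strata, the naïve deterministic policy maximizes both objectives.
- **Statistical power:** In that setting, certifying the best learnable policy is exactly as hard as detecting that treatment has any effect.

## 2. General Framework

We formalize the problem (Section 2.1), bound the harm of IAPO (Section 2.2), and convert this bound into significance (Section 2.3). Proofs not given in the main text are in Appendix A.

### 2.1. Problem Formulation

We consider policies of the form $\pi^o+\sum_{j=1}^d g_jb_j$, where $\pi^o$ is the incumbent and $b_1,\dots,b_d$ are fixed perturbations of its treatment probabilities. We identify a policy with its coefficient vector $g$. The policy class is a compact convex set $\mathcal G\subset\mathbb R^d$ with $0$ in its interior.

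Improvement over $\pi^o$ is linear in $g$. As in the idealized setting of Chernozhukov et al. (2025), we observe unbiased Gaussian estimates of its coefficients, with known nonsingular covariance. After a change of basis, the data are
$$Y=\theta+Z,\qquad Z\sim\mathcal N(0,I_d),$$
where $\theta\in\mathbb R^d$ is unknown. The improvement of $g$, its estimate, and its standard error are
$$\tau(g)=\langle\theta,g\rangle,\qquad\hat\tau(g)=\langle Y,g\rangle,\qquad s(g)=|g|,$$
where $|\cdot|$ is the Euclidean norm. This model is exact for stratified experiments with Gaussian outcomes of known variance. Sections 4 and 5 also treat non-Gaussian outcomes.

The *naïve policy* maximizes $\hat\tau$ over $\mathcal G$. The policies on BBM's frontier minimize $s^2-\zeta\tau$ for a dual variable $\zeta>0$. Substituting the full-sample estimate for $\tau$ gives the *IAPO policy*
$$g_\zeta=g_\zeta(Y)=\operatorname*{arg\,max}_{g\in\mathcal G}\left\{\hat\tau(g)-\frac{|g|^2}{\zeta}\right\}.$$
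We set $g_0=0$. By optimality,
$$\hat\tau(g_\zeta)\ge\hat\tau(u)-\frac{|u|^2}{\zeta}\quad\text{for all }u\in\mathcal G,\qquad\text{and}\qquad|g_\zeta|^2\le\zeta\,\hat\tau(g_\zeta).\tag{1}$$

**Definition 1.** A (possibly randomized) procedure outputs a policy $\hat g$ and decides whether to certify it. It is *valid* at level $\alpha\in(0,1/2)$ if, under every distribution in the model,
$$\mathbb P\big(\text{certify and }\tau(\hat g)\le0\big)\le\alpha.$$

Held-out testing and simultaneous bands are both valid in this sense.

### 2.2. A Dimension-Free Bound on Harm

Let $\bar g_\zeta=\mathbb E[g_\zeta(Z)]$ be the average policy that IAPO learns from pure noise. We call $\mathcal G$ *balanced* if $\bar g_\zeta=0$ for all $\zeta$. This holds whenever $\mathcal G$ is invariant under a group of orthogonal maps that has no nonzero fixed vector.

In particular, every *centrally symmetric* class ($\mathcal G=-\mathcal G$) is balanced. For example, with two treatments and a 50/50 incumbent, the mixtures of any family of rules closed under swapping the treatments form a centrally symmetric class.

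**Theorem 1.** *For every $\mathcal G$, $\theta$, and $\zeta>0$,*
$$\mathbb E_\theta\exp\left(-\frac4\zeta\big[\tau(g_\zeta)-\tau(\bar g_\zeta)\big]\right)\le1.$$
*If $\mathcal G$ is centrally symmetric, then for every $r>0$,*
$$\mathbb P_\theta\big(\tau(g_\zeta)\le-r\big)\le\Phi\big(-\sqrt{8r/\zeta}\big),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* We use two standard facts (Boucheron et al. 2013, Theorem 5.5 and Section 10.4). If $f$ is $L$-Lipschitz, then $\mathbb Ee^{f(Z)-\mathbb Ef(Z)}\le e^{L^2/2}$. If $\mathbb P(Z\in B)\ge1/2$, then $\mathbb P(\mathrm{dist}(Z,B)\ge t)\le\Phi(-t)$ for $t>0$.

Since $g_\zeta(y)$ is the projection of $\zeta y/2$ onto a convex set,
$$\langle y-y',g_\zeta(y)-g_\zeta(y')\rangle\ge\frac2\zeta|g_\zeta(y)-g_\zeta(y')|^2.\tag{2}$$
Let $F(y)=y-\frac4\zeta(g_\zeta(y)-\bar g_\zeta)$. Expanding the square and applying (2) gives $|F(y)-F(y')|^2\le|y-y'|^2$. Also, $\mathbb EF(Z)=0$. Changing measure from $\mathcal N(\theta,I)$ to $\mathcal N(0,I)$, we obtain
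$$\mathbb E_\theta\, e^{-\frac4\zeta\langle\theta,\,g_\zeta(Y)-\bar g_\zeta\rangle}=e^{-|\theta|^2/2}\,\mathbb E\,e^{\langle\theta,F(Z)\rangle}\le1.$$

For the second claim, $g_\zeta$ is odd, so $B=\{y:\langle\theta,g_\zeta(y)\rangle\ge0\}$ satisfies $\mathbb P(Z\in B)\ge1/2$. Suppose $y\in B$ and $\langle\theta,g_\zeta(\theta+z)\rangle\le-r$, and let $u=g_\zeta(y)-g_\zeta(\theta+z)\ne0$. By (2),
$$\langle y-z,u\rangle=\langle y-\theta-z,u\rangle+\langle\theta,u\rangle\ge\frac2\zeta|u|^2+r\ge\sqrt{8r/\zeta}\,|u|.$$
Thus $\mathrm{dist}(z,B)\ge\sqrt{8r/\zeta}$, and the claim follows. ∎

Both bounds are sharp. In the limiting case $\mathcal G=\mathbb R^d$, we have $g_\zeta=\zeta Y/2$. The first bound is then an equality for all $\theta$, and the second is an equality when $|\theta|^2=2r/\zeta$.

For instance, over any centrally symmetric class, IAPO loses at most $0.34\,\zeta$ with probability 95%, no matter how badly it overfits. For unbalanced classes, $\bar g_\zeta$ is a fixed policy, so its value can be estimated without selection bias.

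### 2.3. From Bounded Harm to Significance

**Definition 2.** A learned policy $g$ is *$\zeta$-safe* if $\mathbb Ee^{-4\tau(g)/\zeta}\le1$ under every distribution in the model.

**Proposition 1.** *Fix $\ell>0$ and $\epsilon\in(0,1)$. Suppose a learned policy $a$ and an observable event $\mathcal C$ satisfy $\mathbb P(\mathcal C\text{ and }\tau(a)<\ell)\le\alpha/2$ under every distribution in the model. Let $g$ be $\zeta$-safe with*
$$\zeta\le\frac{4\epsilon\ell}{\log(2/\alpha)}.$$
*Then certifying $(1-\epsilon)g+\epsilon a$ on the event $\mathcal C$ is valid at level $\alpha$.*

*Proof.* By Markov's inequality, $\mathbb P(\tau(g)\le-\epsilon\ell)\le\alpha/2$. If $\tau(g)>-\epsilon\ell$ and $\tau(a)\ge\ell$, then the mixture has positive improvement. ∎

The policies $g$ and $a$ may be learned from the same data. Intuitively, $a$ supplies the significance, while $g$ supplies most of the improvement.

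## 3. Convex Policy Class Setting

We now show that Proposition 1 is essentially optimal (Section 3.1), and quantify its advantage over held-out evaluation (Section 3.2).

### 3.1. The Largest Certifiable Improvement

We continue to require validity for *every* $\theta$. To compare valid procedures, we measure their performance under the random-effects benchmark
$$\theta\sim\mathcal N\left(0,\tfrac{\kappa}{1-\kappa}I_d\right),\qquad0<\kappa\le\tfrac12.\tag{3}$$
Then $Y\sim\mathcal N(0,I/(1-\kappa))$ and $\theta\mid Y\sim\mathcal N(\kappa Y,\kappa I)$. Thus, the expected improvement of a learned policy given the data is
$$v(g)=\kappa\,\hat\tau(g).$$
In other words, $\kappa$ is the fraction of the estimated improvement that is real.

We compare against a generous form of held-out evaluation, which learns from $Y$ and runs a $z$-test on a second, independent sample of the same size. Given $Y$, its test statistic is normal with mean $v(g)/|g|$. We call $g$ *testable* if it passes with probability at least one half, i.e., if $v(g)\ge z_\alpha|g|$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

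Let $h(y)=\max_{g\in\mathcal G}\langle y,g\rangle$ and $\|y\|_{\mathcal G}=\min\{c\ge0:y\in c\mathcal G\}$. Let $\mathcal A$ be the set of $d\times d$ matrices with $\mathbb E\|AZ\|_{\mathcal G}\le1$, and define the nondecreasing function
$$\omega(\rho)=\max_{A\in\mathcal A}\big\{\rho\operatorname{tr}A-\|A\|_F\big\}.$$
The linear policy $AY$ has expected improvement about $\kappa\operatorname{tr}A$ and standard error about $\|A\|_F$. Thus, $\omega(\kappa)$ is the best margin by which a roughly feasible linear policy beats its standard error. Taking $A$ proportional to $I$ gives
$$\omega(\rho)\ge\frac{\rho d-\sqrt d}{\mathbb E\|Z\|_{\mathcal G}}.\tag{4}$$

Finally, let $\Lambda=\log(2d)$ if $\mathcal G$ is centrally symmetric, and $\Lambda=\mathbb Eh(Z)\,\mathbb E\|Z\|_{\mathcal G}/d$ otherwise.

**Theorem 2.** *For all $\alpha,\delta,\epsilon\in(0,1/2)$, there is a constant $C=C(\alpha,\delta,\epsilon)$ with the following property. Let $\mathcal G$ be any balanced class, in any dimension, and let*
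$$\zeta_-=\frac{\omega(\kappa/C)}{C},\qquad\qquad\zeta_+=C\Lambda\,\omega(C\kappa).$$
*Then, with probabilities computed under (3):*

*(a) If $\zeta_->0$, there is a procedure, valid at level $\alpha$, that with probability at least $1-\delta$ certifies a policy with $v(\hat g)\ge(1-\epsilon)\,v(g_{\zeta_-})$.*

*(b) For every procedure valid at level $\alpha$ and every $\lambda>0$,*
$$\mathbb P\big(\text{certify and }v(\hat g)\ge\lambda\big)\le\mathbb P\big(v(g_{\zeta_+})\ge(1-\epsilon)\lambda\big)+3\alpha+\delta.$$

*(c) With probability at least $1-\delta$, every testable policy has $v(g)\le\zeta_+$.*

Parts (a) and (b) match up to a constant factor in $\kappa$ and a factor $O(\Lambda)$ in $\zeta$. Ignoring these factors, the largest certifiable improvement is that of IAPO at $\zeta=\omega(\kappa)$, whereas held-out evaluation earns at most $\omega(\kappa)$ itself. The procedure in (a) is tuned using $\kappa$, but it remains valid if (3) is wrong.

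### 3.2. Discussion

We illustrate the gap in two examples. The *share* of a policy is $\hat\tau(g)/h(Y)$, which is its expected improvement as a fraction of that of the naïve policy. A sequence of problems has *certifiable share* $f$ if two conditions hold. First, for any $f'<f$ and $\delta>0$, valid procedures eventually certify a share of at least $f'$ with probability at least $1-\delta$. Second, for any $f'>f$, valid procedures do so with probability at most $3\alpha+o(1)$.

*Single treatment.* With one treatment and one control in each of $d$ independent strata, $\mathcal G$ is a box whose half-widths are the standard errors of the strata. Suppose that some strata have much higher stakes than others.

**Corollary 1.** *Fix $\eta\in(0,1/4)$. Let $k=\lceil d^{1-2\eta}\rceil$, $\mathcal G=[-\sqrt d,\sqrt d]^k\times[-1,1]^{d-k}$, and $\kappa=d^{(\eta-1)/2}$. As $d\to\infty$, the certifiable share is $1$, while the largest share of a testable policy is $O_P(d^{2\eta-1/2})$.*

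Thus, held-out evaluation can lose a factor of nearly $\sqrt d$ in improvement, despite using twice the data.

*Multiple treatments.* Consider $M$ strata with $K$ treatments (counting the control), equal standard errors, and a uniform incumbent. Then $g_{x,t}=\pi_{x,t}-1/K$, so $\mathcal G$ lies in the space of $M\times K$ matrices with zero row sums, and $d=M(K-1)$. This class is balanced. Also, $\|z\|_{\mathcal G}=K\max_{x,t}(-z_{x,t})$ and $h(z)=\sum_x\max_tz_{x,t}$, which give $\Lambda\le4\log(MK)$.

**Corollary 2.** *Fix $m\ge0$ and $0<\gamma<(1+m)/2$. Let $M=\lceil K^m\rceil$ and $\kappa=K^{-\gamma}$. As $K\to\infty$, the certifiable share is*
$$\sqrt{1-(\gamma-m)_+},$$
*while the largest share of a testable policy is at most $\sqrt{1-(2\gamma-m)_+}+o_P(1)$.*

For example, if $M=K$ and $\gamma=0.95$, then essentially all of the naïve policy's improvement can be certified, whereas held-out evaluation retains at most 32% of it. With no covariates ($M=1$) and $\gamma=0.49$, the two figures are about 71% and 14%.

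## 4. Stratified Setting

Corollary 2 suggests that the tradeoff disappears when there are many strata. We now prove that it does so exactly, with no mixing, no splitting of $\alpha$, and no Gaussian prior.

### 4.1. Certifying the Naïve Policy

Consider $M$ equally weighted strata, $K\ge2$ treatments, and a uniform incumbent. Let $\mu_{x,t}$ be the mean outcome of treatment $t$ in stratum $x$, let $\bar\mu_x$ be its average over $t$, and let $\theta_{x,t}=\mu_{x,t}-\bar\mu_x$. Dropping a factor of $1/M$, we have $\tau(\pi)=\sum_{x,t}\pi_{x,t}\theta_{x,t}$. We consider two models for the data $S$:

- **Gaussian:** The cell averages are independent $\mathcal N(\mu_{x,t},1)$ with arbitrary means. The matrix $S$ contains these averages, centered within each stratum.
- **Binary:** The counts $S_{x,t}\sim\mathrm{Binomial}(n,\mu_{x,t})$ are independent, with $\mu_{x,t}\in[\nu,1-\nu]$ for some $\nu>0$.

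The naïve policy $\hat\pi$ gives stratum $x$ a treatment $\hat t_x$ that maximizes $S_{x,t}$, breaking ties uniformly. It is deterministic and unregularized, yet its harm is bounded.

**Proposition 2.** *In the Gaussian model, for all $M$, $K$, and $\theta$,*
$$\mathbb E\,e^{-\tau(\hat\pi)}\le\prod_{x=1}^M\left(\frac1K\sum_{t=1}^Ke^{\theta_{x,t}}\right)^{-1}\le\left(1+\frac{|\theta|^2}{2K^2}\right)^{-1}.$$

An *omnibus test* at level $\alpha$ is a rejection probability $\psi(S)$ with $\mathbb E\psi\le\alpha$ whenever $\theta=0$. We call a test or a prior *symmetric* if it is invariant under relabeling the strata and under relabeling the treatments within any stratum. Examples are the usual $\chi^2$ test and the test based on the largest within-stratum range.

**Theorem 3.** *Fix $K$ and $\alpha$, and in the binary model also $n$ and $\nu$. There is an $M_0$ such that the following holds for all $M\ge M_0$ and every symmetric omnibus test at level $\alpha$. Certifying the naïve policy whenever the test rejects is valid at level $\alpha$.*

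*For the $\chi^2$ test in the Gaussian model, it suffices that $M(K-1)\ge64K^4(K+3)^2/\alpha^3$.*

Intuitively, improving is easier than detecting. The naïve policy is likely to be an improvement once $|\theta|$ exceeds a constant that does not depend on $M$. However, a symmetric test cannot notice effects of constant total size among many strata.

### 4.2. Structure of the Pareto Frontier

**Corollary 3.** *Let $M\ge M_0$, and let $\mu$ have any symmetric prior with finite mean. Then pairing the naïve policy with a most powerful symmetric omnibus test maximizes both the expected improvement and the probability of certification among all valid procedures.*

*Moreover, given any valid procedure, some valid procedure that uses the naïve policy has the same probability of certification and at least the same value of $\mathbb E[\tau\cdot\mathbb 1(\text{certify})]$.*

Thus, the Pareto frontier over all valid procedures is a single point. This is consistent with BBM's strict tradeoff, which concerns a policy fixed before the test data are seen. Our values of $M_0$ are very large and we have not optimized them. Corollary 2 shows that the conclusion holds approximately, under (3), already at $M=K$.

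## 5. Integration into a Policy Optimization Pipeline

In practice, covariates are rich and strata must be learned; for instance, BBM use honest forests (Athey et al. 2019). We now construct a $\zeta$-safe forest policy without any normal approximation.

Suppose units are i.i.d., with covariates $X$ in an arbitrary space, a uniformly random treatment among $K$, and outcomes in $[0,1]$ with conditional means $\mu_t(X)$. Replace each outcome by a Bernoulli draw with that outcome as its mean. The improvement of a policy is $\tau(\pi)=\mathbb E_X\sum_t\mu_t(X)(\pi_t(X)-1/K)$. We build a *tree policy* as follows:

1. Split the sample into two parts, independently of the data.
2. Using the first part and any algorithm, partition the covariate space into finitely many leaves $L$. For each leaf, fix a positive bound $w_L\ge\mathbb P(X\in L)$.
3. Using the second part, count the successes $S_{L,t}$ of each treatment in each leaf.
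4. For a new unit in leaf $L$, draw $j$ from the incumbent and draw $t$ uniformly from the maximizers of $S_{L,t}$. Assign $t$ with probability $\min\{1,\zeta(S_{L,t}-S_{L,j})/(4w_L)\}$, and assign $j$ otherwise.

The bounds $w_L$ are available when the covariate distribution of the target population is known. A *forest policy* is the average of a fixed number of tree policies, which may all reuse the same sample.

**Theorem 4.** *Every forest policy is $\zeta$-safe, for every sample size and every distribution of covariates and outcomes.*

Together with Proposition 1, this gives the following pipeline: (1) use held-out IPW to test that a conservative policy $a$ improves by at least $\ell$, (2) fit a forest policy on *all* of the data with $\zeta=4\epsilon\ell/\log(2/\alpha)$, and (3) if the test passes, deploy the forest with probability $1-\epsilon$ and $a$ with probability $\epsilon$.

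If $a$ at most doubles each propensity, then its standard error on $N$ test units is at most $N^{-1/2}$. For a deterministic policy it is typically of order $\sqrt{K/N}$. The forest avoids this cost, even though each of its trees assigns only winning treatments once $\zeta\ge4\max_Lw_L$.

## 6. Conclusion

We have shown that policy optimization comes with its own bound on harm, and that this bound can replace most of the work of a test set. The resulting procedure is essentially optimal over general convex classes. With many exchangeable strata, significance costs no improvement at all.

Our results have several limitations. The certificates establish that the improvement is positive, but they do not estimate its size. Their error rate is averaged over the data, whereas held-out testing is also valid conditional on the learned policy. Our optimality results assume a balanced incumbent and priors that favor no treatment in advance. When most of the gain comes from outside knowledge, the policy is effectively fixed and BBM's frontier remains the relevant one. Characterizing the intermediate regime is an important direction for future work.

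## Appendix A. Proofs

We use the following form of the $K$-convexity inequality (Pisier 1989, Theorem 2.5, combined with John's theorem). There is a universal constant $C_1\ge1$ such that for every norm on $\mathbb R^d$ and every bounded measurable $u:\mathbb R^d\to\mathbb R^d$, the matrix $A_u=\mathbb E[u(Z)Z^\top]$ satisfies
$$\big(\mathbb E\|A_uZ\|^2\big)^{1/2}\le C_1\log(2d)\,\big(\mathbb E\|u(Z)\|^2\big)^{1/2}.\tag{5}$$

The next lemma says that outside a subspace too small for effects to be detected, no policy gains much more than the best linear one. We write $P_E$ for the orthogonal projection onto $E$.

**Lemma 1.** *For every $\rho>0$, there is a subspace $E$ with $\dim E\le4/\rho^2$ and*
$$\mathbb E\,h(P_{E^\perp}Z)\le2C_1\Lambda\,\omega(\rho)/\rho.$$

*Proof.* If $d\le4/\rho^2$, take $E=\mathbb R^d$. Otherwise, (4) gives $\omega(\rho)\ge\rho d/(2\mathbb E\|Z\|_{\mathcal G})$. By the definition of $\Lambda$, the choice $E=\{0\}$ then works when $\mathcal G$ is not centrally symmetric.

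Now suppose $\mathcal G$ is centrally symmetric, so that $\|\cdot\|_{\mathcal G}$ is a norm. We have
$$\frac{\omega(\rho)}\rho=\max_{A\in\mathcal A}\ \min_{\|B\|_F\le1/\rho}\operatorname{tr}\big((I-B)^\top A\big).$$
Both sets are compact and convex. By the minimax theorem, there is a $B$ with $\|B\|_F\le1/\rho$ such that $D=I-B$ satisfies $\operatorname{tr}(D^\top A)\le\omega(\rho)/\rho$ for all $A\in\mathcal A$.

Let $u(z)\in\mathcal G$ be a measurable maximizer of $\langle Dz,\cdot\rangle$. By (5), $A_u/(C_1\Lambda)\in\mathcal A$, so
$$\mathbb E\,h(DZ)=\operatorname{tr}(D^\top A_u)\le C_1\Lambda\,\omega(\rho)/\rho.$$

Let $E$ be spanned by the eigenvectors of $DD^\top$ with eigenvalue below $1/4$. Each such unit eigenvector $e$ has $|D^\top e|<1/2$, hence $|B^\top e|>1/2$. Summing over an orthonormal eigenbasis of $E$ gives $\dim E\le4\|B\|_F^2\le4/\rho^2$.

Finally, $P_{E^\perp}\preceq4DD^\top$, so $2DZ$ is distributed as $P_{E^\perp}Z$ plus an independent centered Gaussian vector. Since $h$ is convex, Jensen's inequality gives $\mathbb Eh(P_{E^\perp}Z)\le2\,\mathbb Eh(DZ)$. ∎

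**Proof of Theorem 2.** *Part (a).* Let $b=2/\sqrt\alpha+4/\sqrt\delta$, and take $C\ge b$, so that $\omega_0=\omega(\kappa/b)\ge C\zeta_->0$. Let $A$ attain $\omega_0$. Replacing $A$ by $(AA^\top)^{1/2}$ preserves $\|A\|_F$ and the law of $AZ$, and does not decrease the trace. Thus, we may assume $A$ is positive semidefinite.

Let $H(y)=y^\top Ay$. Then $H(Z)$ has mean $\operatorname{tr}A$ and variance $2\|A\|_F^2$. Define
$$q=\operatorname{tr}A+\frac{2\|A\|_F}{\sqrt\alpha},\qquad a=\frac\delta3AY,\qquad\ell=\frac{\delta b\,\omega_0}6,\qquad\mathcal C=\{a\in\mathcal G,\ H(Y)\ge q+b\,\omega_0\}.$$

We first check validity. For any $\theta$, convexity of $H$ gives $2\langle\theta,AY\rangle\ge H(Y)-H(Z)$. By Chebyshev's inequality, $\mathbb P(H(Z)>q)\le\alpha/2$. Hence $\mathbb P_\theta(\mathcal C\text{ and }\tau(a)<\ell)\le\alpha/2$. For $C$ large enough, $\zeta_-\le4\epsilon\ell/\log(2/\alpha)$. By Theorem 1 and Proposition 1, certifying $\hat g=(1-\epsilon)g_{\zeta_-}+\epsilon a$ on $\mathcal C$ is valid. Since $\hat\tau(a)\ge0$, we also have $v(\hat g)\ge(1-\epsilon)v(g_{\zeta_-})$.

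Next, we bound the probability of $\mathcal C$. Under (3), $Y=Z'/\sqrt{1-\kappa}$ with $Z'$ standard normal. By Markov's inequality, $\mathbb P(a\notin\mathcal G)\le\sqrt2\,\delta/3<\delta/2$. By Chebyshev's inequality, with probability at least $1-\delta/2$,
$$H(Y)\ge(1+\kappa)H(Z')\ge(1+\kappa)\operatorname{tr}A-\frac{4\|A\|_F}{\sqrt\delta}=q+b\,\omega_0.$$
Thus $\mathbb P(\mathcal C)\ge1-\delta$.

*Part (b).* Apply Lemma 1 with $\rho=\kappa\max\{2/\delta,\ 8/(z_\alpha\sqrt\delta)\}$, and define
$$W=h(P_{E^\perp}Y),\qquad w=\frac{6C_1\Lambda\,\omega(\rho)}{\rho\delta}.$$
By Markov's inequality, $\mathbb P(W>w)\le\delta/2$. For $C$ large enough, $\zeta_+\ge25\kappa w/\epsilon$.

Let $T=\lambda/\kappa$ and $\kappa'=\kappa\min\{1,w/T\}$. Let $\mathbb P'$ be the law obtained from (3) by replacing $\kappa$ with $\kappa'$ on the subspace $E$. With $r=(1-\kappa)/(1-\kappa')\in[1-\kappa,1]$, the Kullback–Leibler divergence of the law of $Y$ under $\mathbb P'$ from its law under $\mathbb P$ is
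$$\frac{\dim E}2(r-1-\log r)\le\frac{\kappa^2\dim E}2.$$
By Pinsker's inequality, these laws are within total variation distance $\kappa/\rho\le\delta/2$.

If $w=0$, then Lemma 1 forces $E=\mathbb R^d$, so $\theta=0$ under $\mathbb P'$. A valid procedure then certifies with $\mathbb P$-probability at most $\alpha+\delta/2$, and we are done.

Otherwise, consider the event
$$\mathcal E=\{\text{certify},\ \ \hat\tau(\hat g)\ge T,\ \ \hat\tau(g_{\zeta_+})<(1-\epsilon)T,\ \ W\le w\}.$$
On $\mathcal E$, the policy $u=T\hat g/\hat\tau(\hat g)$ lies in $\mathcal G$ and has $\hat\tau(u)=T$. By (1), $|u|^2>\epsilon\zeta_+T$.

Under $\mathbb P'$, condition on $Y$ and on the procedure's randomness. On $\mathcal E$, the variable $\tau(u)$ is normal, with variance at least $\kappa'|u|^2$ and mean
$$\kappa'T+(\kappa-\kappa')\langle P_{E^\perp}Y,u\rangle\le\kappa'T+(\kappa-\kappa')w\le2\kappa'T.$$
Since $\kappa'T\le\kappa w$, the ratio of its mean to its standard deviation is at most $2\sqrt{\kappa w/(\epsilon\zeta_+)}\le0.4$. Thus, $\tau(\hat g)\le0$ with conditional probability at least $\Phi(-0.4)>1/3$.

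Validity now gives $\mathbb P'(\mathcal E)\le3\alpha$, so $\mathbb P(\mathcal E)\le3\alpha+\delta/2$. Adding $\mathbb P(W>w)$ proves the claim.

*Part (c).* Keep $E$, $W$, and $w$ from part (b). Every testable $g$ satisfies
$$\hat\tau(g)\le W+|P_EY|\,|g|\le W+\frac{\kappa|P_EY|}{z_\alpha}\,\hat\tau(g).$$
Since $\mathbb E|P_EY|^2\le8/\rho^2$, we have $\kappa|P_EY|\le z_\alpha/2$ with probability at least $1-\delta/2$. If also $W\le w$, then $v(g)\le2\kappa w\le\zeta_+$. ∎

**Proof of Corollary 1.** We have $\mathbb E\|Z\|_{\mathcal G}\le\sqrt{2\log(2d)}$, so (4) gives $\zeta_-\ge d^{(1+\eta)/2-o(1)}$. The naïve policy $u$ has $|u|^2\le2kd$, and $\hat\tau(u)\ge k\sqrt d/2$ with probability tending to one. By (1), $g_{\zeta_-}$ then has share at least $1-4\sqrt d/\zeta_-\to1$. The first claim follows from Theorem 2(a).

For a testable $g$, we have
$$\hat\tau(g)\le\sum_{i>k}|Y_i|+\Big(\sum_{i\le k}Y_i^2\Big)^{1/2}\frac{\kappa\,\hat\tau(g)}{z_\alpha}=O_P(d)+O_P(d^{-\eta/2})\,\hat\tau(g).$$
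Thus $\hat\tau(g)=O_P(d)$, uniformly over testable $g$. Dividing by $k\sqrt d/2$ gives the second claim. ∎

**Proof of Corollary 2.** First, we show that $\zeta_\pm=K^{m-\gamma+o(1)}$. The lower bounds follow from (4), since $\kappa\sqrt d\to\infty$ and $\mathbb E\|Z\|_{\mathcal G}\le K\sqrt{2\log(MK)}$. For the upper bounds, extend $A\in\mathcal A$ by zero to $\mathbb R^{MK}$, and let $\sigma_{x,t}$ be the standard deviation of $(AZ)_{x,t}$. Then $1\ge\mathbb E\|AZ\|_{\mathcal G}\ge K\sigma_{x,t}/\sqrt{2\pi}$. Hence $\operatorname{tr}A\le\sum_{x,t}\sigma_{x,t}\le\sqrt{2\pi}M$, and $\omega(\rho)\le\sqrt{2\pi}\rho M$.

Next, we have $h(Y)=(1+o_P(1))M\sqrt{2\log K}$. We claim that for fixed $\beta\in(0,1)$,
$$\max\{\hat\tau(g):g\in\mathcal G,\ |g|^2\le MK^{-\beta}\}=\big(\sqrt{1-\beta}+o_P(1)\big)\,h(Y).\tag{6}$$
Write $\sqrt{1-\kappa}\,Y$ as the row-centering of a matrix $U$ of independent standard normals. Then $\sqrt{1-\kappa}\,\hat\tau(g)=\langle U,\pi\rangle+o_P(M)$, uniformly in $g$.

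For the lower bound in (6), let $\pi$ be uniform on the $\lceil K^\beta\rceil$ largest entries of each row. Then $|g|^2\le MK^{-\beta}$. The average of these entries has mean $(1+o(1))\sqrt{2(1-\beta)\log K}$ and variance at most one, which gives the bound.

For the upper bound, let $t_0=\sqrt{2(1-\beta)\log K}$. Then $\langle U,\pi\rangle\le Mt_0+|\pi|\,|(U-t_0)_+|$. Here $|\pi|^2=|g|^2+M/K\le2MK^{-\beta}$ and $\mathbb E|(U-t_0)_+|^2\le MKe^{-t_0^2/2}=MK^\beta$. The last term is therefore $O_P(M)$, proving (6).

Now take $\beta\in((\gamma-m)_+,1)$. Then $MK^{-\beta}/\zeta_-=o(M)$, so by (1) and (6), $g_{\zeta_-}$ has share at least $\sqrt{1-\beta}-o_P(1)$. Conversely, with probability tending to one, (1) gives $|g_{\zeta_+}|^2\le\zeta_+h(Y)\le MK^{m-\gamma+o(1)}$. By (6), $g_{\zeta_+}$ has share at most $\sqrt{1-(\gamma-m)_+}+o_P(1)$. Parts (a) and (b) of Theorem 2 now give the certifiable share.

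Finally, with probability tending to one, testable policies have $|g|^2\le\kappa^2h(Y)^2/z_\alpha^2\le MK^{m-2\gamma+o(1)}$. The last claim follows from (6). ∎

**Proof of Proposition 2.** Fix a stratum, drop its index, and let $p_t=\mathbb P(\hat t=t)$. We first show that
$$p_t/p_j\ge e^{\Delta}\qquad\text{whenever }\Delta=\theta_t-\theta_j\ge0.\tag{7}$$
Let $\varphi$ be the standard normal density, and let $G(y)=\prod_{i\ne t,j}\Phi(y-\theta_i)$. Then
$$p_t=\int\varphi(y-\theta_t)\Phi(y-\theta_j)G(y)\,dy,\qquad p_j=\int\varphi(y-\theta_j)\Phi(y-\theta_t)G(y)\,dy.$$
The ratio of the integrands is $r(y-\theta_t)/r(y-\theta_j)$, where $r=\varphi/\Phi$. This ratio is nondecreasing in $y$, because $(\log r)''(y)=-\mathrm{Var}(Z_1\mid Z_1<y)<0$.

The function $G$ is also nondecreasing. By Chebyshev's association inequality, under the density proportional to $\varphi(y-\theta_j)\Phi(y-\theta_t)$, replacing $G$ by $1$ can only decrease $p_t/p_j$. Thus
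$$p_t/p_j\ge\Phi(\Delta/\sqrt2)\big/\Phi(-\Delta/\sqrt2).$$
For $u\ge0$, we have $4\Phi(u)\Phi(-u)=\mathbb P(\max\{|Z_1|,|Z_2|\}>u)\le\mathbb P(Z_1^2+Z_2^2>u^2)=e^{-u^2/2}$. Therefore,
$$\frac d{du}\log\frac{\Phi(u)}{\Phi(-u)}=\frac{\varphi(u)}{\Phi(u)\Phi(-u)}\ge\frac4{\sqrt{2\pi}}>\sqrt2,$$
which proves (7).

By (7), the sequences $p_te^{-\theta_t}$ and $e^{\theta_t}$ are similarly ordered. Chebyshev's sum inequality gives $\big(\sum_tp_te^{-\theta_t}\big)\big(\frac1K\sum_te^{\theta_t}\big)\le1$. Multiplying over strata proves the first inequality.

Since $\sum_t\theta_t=0$, we have $\sum_t(\theta_t)_-^2\le\big(\sum_t(\theta_t)_+\big)^2\le(K-1)\sum_t(\theta_t)_+^2$. Together with $e^u\ge1+u+u_+^2/2$, this gives $\frac1K\sum_te^{\theta_t}\ge1+\sum_t\theta_t^2/(2K^2)$. Multiplying over strata proves the second inequality. ∎

**Proof of Theorem 3.** Let $c=1/(4(K+3))$. We prove three claims, for a constant $R$ that does not depend on $M$:

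1. If $\theta\ne0$, then $\mathbb P(\text{reject and }\tau(\hat\pi)\le0)\le(1-c)\,\mathbb E\psi$.
2. If $|\theta|>R$, then $\mathbb P(\tau(\hat\pi)\le0)\le\alpha$.
3. If $|\theta|\le R$ and $M\ge M_0$, then $\mathbb E\psi\le(1+c)\alpha$.

These claims imply the theorem. The case $\theta=0$ follows from the level of the test, the case $|\theta|>R$ from claim 2, and the remaining case from claims 1 and 3.

We use the following fact throughout. Within a stratum, let $s^{tj}$ be the data vector $s$ with entries $t$ and $j$ exchanged. The likelihood satisfies
$$P(s^{tj})=P(s)\,e^{-(\xi_t-\xi_j)(s_t-s_j)},\tag{8}$$
where $\xi_t=\mu_t$ in the Gaussian model and $\xi_t=\log(\mu_t/(1-\mu_t))$ in the binary model.

*Claim 1.* Let $\mathcal O_x$ be the sorted data vector of stratum $x$, and let $\mathcal O=(\mathcal O_1,\dots,\mathcal O_M)$. The test is a function of $\mathcal O$. Given $\mathcal O$, the winners $\hat t_x$ are independent, and by (8), $\mathbb P(\hat t_x=t\mid\mathcal O)$ is nondecreasing in $\theta_{x,t}$ across treatments. Thus, given $\mathcal O$, $\tau(\hat\pi)$ stochastically dominates $V=\sum_xV_x$, where the $V_x$ are independent and $V_x$ is a uniformly chosen entry of $\theta_x$.

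We have $\mathbb EV_x=0$ and $\mathbb EV_x^4\le K(\mathbb EV_x^2)^2$, so $\mathbb EV^4\le(K+3)(\mathbb EV^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\le\mathbb E|V|=2\,\mathbb EV_+\le2\sqrt{\mathbb EV^2\cdot\mathbb P(V>0)}.$$
Hence $\mathbb P(\tau(\hat\pi)>0\mid\mathcal O)\ge\mathbb P(V>0)\ge c$.

*Claims 2 and 3, Gaussian model.* Claim 2 follows from Proposition 2 and Markov's inequality, with $R^2=2K^2/\alpha$.

For claim 3, let $\sigma$ be a uniformly random relabeling, and let $\bar L=\mathbb E_\sigma e^{\langle\sigma\theta,S\rangle-|\theta|^2/2}$. By symmetry of $\psi$ and the Cauchy–Schwarz inequality,
$$\mathbb E_\theta\psi=\mathbb E_0[\psi\bar L]\le\alpha+\sqrt{\alpha\,\mathrm{Var}_0(\bar L)},\qquad\text{where}\qquad\mathrm{Var}_0(\bar L)=\mathbb E_\sigma e^{\langle\theta,\sigma\theta\rangle}-1.$$
It suffices to show that $\mathrm{Var}_0(\bar L)\le c^2\alpha$.

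The rows of $\sigma\theta$ have mean zero, are uncorrelated and identically distributed, and have exchangeable entries. Thus, $\sigma\theta$ has covariance $(|\theta|^2/d)I$ on the space of matrices with zero row sums, where $d=M(K-1)$. It follows that $\langle\theta,\sigma\theta\rangle$ has mean zero and variance $|\theta|^4/d$. It is also bounded by $|\theta|^2$ in absolute value. Expanding the exponential gives $\mathrm{Var}_0(\bar L)\le e^{R^2}/d$, which is small enough for large $M$.

The $\chi^2$ test is rotation invariant, so for this test we may take $\sigma$ to be a uniformly random orthogonal map. A coordinate of a uniform unit vector has even moments at most those of $\mathcal N(0,1/d)$. Thus $\mathrm{Var}_0(\bar L)\le e^{R^4/(2d)}-1\le R^4/d$ when $d\ge R^4$. This is at most $c^2\alpha$ under the stated condition.

*Claims 2 and 3, binary model.* Let $p=\nu^{nK}$, which is a lower bound on the probability of every count vector in a stratum. Fix a stratum, let $p_t=\mathbb P(\hat t=t)$, and let $q_t(s)$ be the probability that $t$ is selected given $s$. If $\mu_t\ge\mu_j$, then
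$$p_t-p_j=\sum_sq_t(s)\big[P(s)-P(s^{tj})\big]\ge p\,(\mu_t-\mu_j).$$
Indeed, every term is nonnegative by (8). The vector $s$ whose only success is in treatment $t$ contributes $n\big(\frac{\mu_t}{1-\mu_t}-\frac{\mu_j}{1-\mu_j}\big)\prod_i(1-\mu_i)^n\ge p(\mu_t-\mu_j)$. Therefore,
$$\mathbb E\,\theta_{x,\hat t_x}=\frac1K\sum_{j<t}(\mu_t-\mu_j)(p_t-p_j)\ge p\,|\theta_x|^2.$$
Also, $\mathrm{Var}(\theta_{x,\hat t_x})\le|\theta_x|^2$. By Chebyshev's inequality, claim 2 holds with $R^2=1/(p^2\alpha)$.

For claim 3, replace $\mu_x$ by the constant vector with entries $\bar\mu_x$, one stratum at a time. At the end of this process, $\theta=0$ and $\mathbb E\psi\le\alpha$. We bound the change at each step.

The probability of each value of $\mathcal O_x$ is a symmetric polynomial in $\mu_x$. At a constant vector, its gradient has equal entries and so is orthogonal to $\theta_x$. By Taylor's theorem, the step changes the law of $\mathcal O_x$ by at most $C_2|\theta_x|^2$ in total variation, where $C_2$ depends only on $n$ and $K$. Thus, it changes $\mathbb E\psi$ by at most
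$$C_2|\theta_x|^2\,\max_{o\ne o'}\big|\mathbb E[\psi\mid\mathcal O_x=o]-\mathbb E[\psi\mid\mathcal O_x=o']\big|.$$

To bound the maximum, fix $o\ne o'$. Each other stratum can be generated so that, with probability $2p$, its sorted vector is chosen between $o$ and $o'$ by a fair coin. Condition on the set of strata that use a coin, say of size $J$, and on the sorted vectors of the rest. By symmetry, $\psi$ then depends only on the number of strata equal to $o$.

Changing $\mathcal O_x$ from $o'$ to $o$ shifts a $\mathrm{Binomial}(J,1/2)$ count by one. The total variation distance of this shift is the largest binomial probability, which is at most $(J+1)^{-1/2}$. Since $J\sim\mathrm{Binomial}(M-1,2p)$, we have $\mathbb E[1/(J+1)]\le1/(2pM)$. Summing over strata gives
$$\mathbb E\psi\le\alpha+\frac{C_2R^2}{\sqrt{2pM}},$$
which proves claim 3 for large $M$. ∎

**Proof of Corollary 3.** Suppose $S_{x,t}\ge S_{x,j}$. Pair each $\mu$ with the matrix obtained by exchanging $\mu_{x,t}$ and $\mu_{x,j}$. By symmetry of the prior and (8), $\mathbb E[\mu_{x,t}-\mu_{x,j}\mid S]\ge0$. Thus, the naïve policy attains $V^*(S)=\max_\pi\mathbb E[\tau(\pi)\mid S]$, which is a symmetric function of $S$. In particular, it maximizes expected improvement.

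Now take any valid procedure, and let $\psi(S)$ be its probability of certifying given $S$. When $\theta=0$, every policy has zero improvement, so $\psi$ is an omnibus test at level $\alpha$. Its average $\bar\psi$ over relabelings is a symmetric omnibus test, with the same rejection probability under the prior. By Theorem 3, pairing $\bar\psi$ with the naïve policy is valid. Moreover, the original procedure satisfies
$$\mathbb E[\tau\cdot\mathbb 1(\text{certify})]\le\mathbb E[\psi V^*]=\mathbb E[\bar\psi V^*],$$
and the right side is the corresponding value for the new procedure.

Finally, a most powerful omnibus test exists, by the Neyman–Pearson lemma in the Gaussian model and by compactness in the binary model. Its symmetrization certifies at least as often as any valid procedure. ∎

**Proof of Theorem 4.** Since $\tau$ is affine and the exponential is convex, an average of $\zeta$-safe policies is $\zeta$-safe. Thus, it suffices to consider one tree.

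Condition on the first part of the sample, discard leaves of probability zero, and let $\mu_{L,t}=\mathbb E[\mu_t(X)\mid X\in L]$. The counts $S_{L,t}$, together with the number of failures, are multinomial with success probabilities $\mathbb P(X\in L)\,\mu_{L,t}/K$. Condition further on the sorted counts in each leaf. The leaves are then independent, and an arrangement $s$ of the counts in leaf $L$ has probability $P(s)\propto\prod_t\mu_{L,t}^{s_t}$.

It therefore suffices to show that $\mathbb Ee^{-4\tau_L/\zeta}\le1$ for the contribution $\tau_L$ of each leaf. Fix a leaf and drop its index. Let $q_t(s)$ be the probability of selecting $t$ among the maximizers of $s$, and define
$$a_{tj}(s)=\frac4\zeta\,\mathbb P(X\in L)\,\min\left\{1,\frac{\zeta|s_t-s_j|}{4w_L}\right\}(\mu_t-\mu_j).$$
Then $4\tau_L/\zeta=\sum_{t,j}\frac{q_t(s)}Ka_{tj}(s)$, and the weights $q_t(s)/K$ sum to one. By Jensen's inequality,
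$$\mathbb Ee^{-4\tau_L/\zeta}-1\le\frac1K\sum_{t,j}\sum_sP(s)\,q_t(s)\big(e^{-a_{tj}(s)}-1\big).$$

Terms with $\mu_t=\mu_j$ vanish. For $\mu_t>\mu_j$ and $q_t(s)>0$, pair the term $(t,j,s)$ with the term $(j,t,s^{tj})$, and write $a=a_{tj}(s)$. Then $q_j(s^{tj})=q_t(s)$ and $a_{jt}(s^{tj})=-a$. Also, $0\le a\le(s_t-s_j)(\mu_t-\mu_j)$.

Since $\mu_t\le1$, we have $\mu_j/\mu_t\le1-(\mu_t-\mu_j)\le e^{-(\mu_t-\mu_j)}$. Hence
$$P(s^{tj})=P(s)\,(\mu_j/\mu_t)^{s_t-s_j}\le P(s)\,e^{-a}.$$
The pair therefore contributes at most
$$P(s)\,q_t(s)\big[(e^{-a}-1)+e^{-a}(e^a-1)\big]=0,$$
which proves the claim. ∎
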